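# An Elementary Proof of the Order-Optimality of the Hanke–Engl Stopping Rule for the ν-Method

Claude

*Autonomous unpublished manuscript*

Hanke and Engl proved that their stopping rule for the ν-method, which uses a bound for the noise level, is order-optimal for linear ill-posed problems under source conditions with exponent $0<\mu\le\nu$. We give a proof that needs no asymptotics of Christoffel functions or of Jacobi polynomials. The polynomial which defines the rule equals the square of a residual polynomial times a sum of positive terms, one for each zero. Away from the origin, a single term gives the decisive lower bound.

## 1. Introduction

This paper gives a simpler proof of the main theorem of Hanke and Engl [8, Theorem 5.2]. That theorem concerns Brakhage's ν-method [1], a two-step iteration for linear ill-posed equations whose residual polynomials $p_k$ are Jacobi polynomials. The method can reach order-optimal accuracy for solutions of smoothness $0<\mu\le\nu$, but the discrepancy principle guarantees this only for $\mu\le\nu-\frac12$, cf. [6]. Hanke and Engl covered the full range by monitoring a weighted mean of the squared norms of the updates. Their result is included in the monograph [2, Theorem 6.18], and Erb [3] has invoked the rule for a modified ν-method.

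The rule is described by polynomials $\rho_k$, which are normalized reciprocals of Christoffel functions. The main difficulty is to show that it does not stop too early, and this requires a bound for $p_k$ in terms of $\rho_k$. In [8] the two polynomials are estimated separately, by results taken from elsewhere. For $\rho_k$ these are Nevai's two-sided asymptotics [10], refined in [11] and adapted in [7]. For $p_k$ it is a sharp decay estimate, which in this context has been derived from Hilb-type formulas, cf. the account in [9, Sect. 3.2]. We know of no earlier proof that avoids the Christoffel function asymptotics.

Here we compute the quotient $\rho_{k-1}/p_k^2$ exactly (Lemma 4.2). To bound it from below at a given point, it is enough to find one zero of $p_k$ nearby, and Sturm's comparison theorem provides one. The only decay estimate that remains concerns the update polynomials, for which it follows from the monotonicity of an energy.

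The tools are classical, and we indicate their origin where they occur. Our contribution is to use them for this direct comparison. From the theory of Jacobi polynomials we take only their series, their differential equation, their endpoint values, and the fact that their zeros are simple and lie inside the interval.

## 2. Preliminaries

Let $K$ be a linear operator between Hilbert spaces with $\|K\|\le1$. We want to approximate the minimum norm solution $x$ of $Kx=g$ from data $g^\varepsilon$ with $\|g^\varepsilon-g\|\le\varepsilon$, where $\varepsilon>0$ is known. A stopping rule is *order-optimal* for $\mathscr X_\mu=\mathscr R((K^*K)^\mu)$ if, for $x=(K^*K)^\mu f$, the error of the selected iterate is at most a constant times $\|f\|^{1/(2\mu+1)}\varepsilon^{2\mu/(2\mu+1)}$.

We write $A_k\sim B_k$ if $A_k/B_k$ stays between two positive constants independent of $k$. With $(a)_k=a(a+1)\cdots(a+k-1)$, Euler's limit formula for the gamma function gives

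$$
(a)_k/k!\sim(k+1)^{a-1},\qquad a>0. \tag{2.1}
$$

For $\gamma>0$ let

$$
y_{k,\gamma}(\lambda)=\sum_{m=0}^k\frac{(-k)_m(k+\gamma)_m}{(\gamma+\frac12)_m\,m!}\,\lambda^m . \tag{2.2}
$$

This is the Jacobi polynomial $P_k^{(\gamma-1/2,-1/2)}(1-2\lambda)$, normalized to equal $1$ at $\lambda=0$ [13, (4.21.2)]. Being an orthogonal polynomial, $y=y_{k,\gamma}$ has $k$ simple zeros in $(0,1)$ [13, Theorem 3.3.1]. By [13, (4.2.1), (4.1.1), (4.1.4)], it satisfies

$$
\lambda(1-\lambda)y''+\bigl(\gamma+\tfrac12-(\gamma+1)\lambda\bigr)y'+k(k+\gamma)y=0,
\qquad |y(1)|=\frac{(\frac12)_k}{(\gamma+\frac12)_k}. \tag{2.3}
$$

We use Sturm's theorem in the following form, cf. [13, Sect. 1.82]: if $\Phi$ is continuous and $\Phi\ge k^2>0$ on a closed interval of length $\pi/k$, then every real solution of $U''+\Phi U=0$ has a zero in that interval.

The arguments for the next lemma are the classical ones of Sonin and Sturm, cf. [13, Sects. 6.3, 7.31–7.33].

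**Lemma 2.1.** *Let $\gamma>0$, $k\ge1$, $y=y_{k,\gamma}$, and $0\le\lambda\le1$.*

(a) *We have $|y(\lambda)|\le1$.*

(b) *If $\gamma\ge1$, then $(k^2\lambda)^\gamma y(\lambda)^2\le C_\gamma$, where $C_\gamma$ depends on $\gamma$ only.*

(c) *If $k\sqrt\lambda\ge\gamma+\pi$, then $y$ has a zero $\xi$ with $(\lambda-\xi)^2\le4\pi^2k^{-2}\lambda(1-\xi)$.*

*Proof.* Write $\lambda=\sin^2\theta$ with $0\le\theta\le\pi/2$. Put $Y(t)=y(\sin^2t)$ and $U(t)=Y(t)\sin^\gamma t$. On $(0,\pi/2]$ the differential equation (2.3) takes the two forms

$$
Y''+2\gamma\cot t\;Y'+4k(k+\gamma)Y=0
$$

and

$$
U''+\Phi U=0,\qquad \Phi(t)=(2k+\gamma)^2-\frac{\gamma(\gamma-1)}{\sin^2t}.
$$

Note that $\Phi(t)\ge k^2$ whenever $k\sin t\ge\gamma$.

(a) The energy $Y'^2+4k(k+\gamma)Y^2$ has derivative $-4\gamma\cot t\;Y'^2\le0$. The claim follows from $Y(0)=1$ and $Y'(0)=0$.

(b) By (a) we may assume $k\sin\theta\ge\gamma$. The energy $U'^2+\Phi U^2$ has derivative $\Phi'U^2$, which is nonnegative because $\gamma\ge1$. Since $U'(\pi/2)=0$, we obtain

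$$
k^2\lambda^\gamma y(\lambda)^2\le\Phi(\theta)U(\theta)^2\le\Phi(\pi/2)\,y(1)^2\le(2k+\gamma)^2y(1)^2 .
$$

Finally, $y(1)^2\sim k^{-2\gamma}$ by (2.3) and (2.1).

(c) The interval $[\theta-\pi/k,\theta]$ lies in $(0,\pi/2]$, and on it $k\sin t\ge k\sin\theta-\pi\ge\gamma$. By Sturm's theorem it contains a zero $\theta_*$ of $U$. Then $\xi=\sin^2\theta_*$ is a zero of $y$, and

$$
0\le\lambda-\xi=\int_{\theta_*}^{\theta}2\sin t\cos t\,dt\le\frac{2\pi}{k}\sqrt{\lambda(1-\xi)}.\qquad∎
$$

## 3. The ν-Method

Fix $\nu>0$, and put

$$
c=2\nu+\tfrac12,\qquad h_k=\frac{2k+2\nu+1}{c},\qquad b_k=\frac{2k(2k-1)}{(2k+4\nu)(2k+4\nu+1)}.
$$

The ν-method starts from $x_0^\varepsilon=0$ and $v_0=g^\varepsilon$, and computes for $k\ge1$

$$
x_k^\varepsilon=x_{k-1}^\varepsilon+h_{k-1}K^*v_{k-1},\qquad
v_k=b_kv_{k-1}+(1-b_k)(g^\varepsilon-Kx_k^\varepsilon). \tag{3.1}
$$

This is the iteration [8, (3.1)], written for the normalized updates $v_k=(z_{k+1}^\varepsilon-z_k^\varepsilon)/h_k$. Indeed, the coefficients given there are $\mu_1=1$, $\omega_1=h_0$ and, for $k\ge1$, $\mu_{k+1}=1+b_kh_k/h_{k-1}$ and $\omega_{k+1}=(1-b_k)h_k$.

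The residuals and updates are described by the polynomials

$$
p_k=y_{k,2\nu},\qquad q_k=y_{k,2\nu+1}.
$$

They satisfy three standard relations, cf. [13, Sect. 4.5], which we verify in the present normalization.

**Lemma 3.1.** *We have*

$$
p_{k+1}=p_k-h_k\lambda q_k,\qquad k\ge0, \tag{3.2}
$$

$$
q_k=b_kq_{k-1}+(1-b_k)p_k,\qquad k\ge1, \tag{3.3}
$$

$$
kp_k+(1-\lambda)p_k'=\frac{k(\frac12-k)}{c}\,q_{k-1},\qquad k\ge1. \tag{3.4}
$$

*Proof.* Let $s=k+2\nu$. The coefficients of $\lambda^{m+1}$ in $p_k$, $p_{k+1}$, and $h_k\lambda q_k$ are $(-k)_m(s+1)_m/\bigl((c)_{m+1}(m+1)!\bigr)$ times

$$
(m-k)s,\qquad -(k+1)(s+m+1),\qquad (k+s+1)(m+1),
$$

respectively. Since $p_k(0)=p_{k+1}(0)=1$, this gives (3.2).

Let $a_m$ be the coefficient of $\lambda^m$ in $p_k$. The coefficients of $\lambda^m$ in $q_k$, $q_{k-1}$, and $kp_k+(1-\lambda)p_k'$ are $a_m/(m+c)$ times

$$
c(s+m)/s,\qquad c(k-m)/k,\qquad (c-s)(k-m),
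$$

respectively. As $c-s=\frac12-k$, this gives (3.4). As $b_k=k(s-c)/\bigl(s(k+c)\bigr)$, it also reduces (3.3) to the identity

$$
(k+c)(s+m)=(s-c)(k-m)+(k+s)(m+c).\qquad∎
$$

Comparing (3.1) with (3.2) and (3.3), we find by induction that

$$
g^\varepsilon-Kx_k^\varepsilon=p_k(KK^*)g^\varepsilon,\qquad v_k=q_k(KK^*)g^\varepsilon,\qquad x_k^\varepsilon=K^*u_k(KK^*)g^\varepsilon,
$$

where $u_k=\sum_{j<k}h_jq_j=(1-p_k)/\lambda$. Lemma 2.1(a) and $h_j\le2(2j+1)$ give

$$
|u_k|\le2k^2,\qquad \lambda u_k^2=(1-p_k)u_k\le4k^2\qquad\text{on }[0,1]. \tag{3.5}
$$

Since $x-x_k^\varepsilon=p_k(K^*K)x+K^*u_k(KK^*)(g-g^\varepsilon)$, we arrive at the usual error estimate, cf. [6],

$$
\|x-x_k^\varepsilon\|\le\|p_k(K^*K)x\|+2k\varepsilon. \tag{3.6}
$$

## 4. The Stopping Rule

In our notation, the rule of Hanke and Engl [8, Algorithm 4.2] reads as follows. Their coefficient $\beta_k$ is $\alpha_k/h_k^2$.

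**Algorithm 4.1.** Fix $\tau>1$. Starting from $\alpha_0=1$ and $\eta_0=\|g^\varepsilon\|^2$, compute

$$
\alpha_k^{-1}=1+\frac{b_kh_{k-1}}{h_k}\,\alpha_{k-1}^{-1},\qquad
\eta_k=(1-\alpha_k)\eta_{k-1}+\alpha_k\|v_k\|^2 .
$$

The stopping index $k(\varepsilon)$ is the first $k\ge0$ with $\eta_k\le\tau\varepsilon^2$.

We admit $k=0$, as the proof in [8] does, although the algorithm is printed there with $k>0$. That variant is treated after Theorem 5.2.

To solve these recursions, put

$$
M_k=\frac1{b_1\cdots b_k}=\frac{(4\nu+2)_{2k}}{(2k)!},\qquad w_k=h_kM_k,\qquad W_k=\sum_{j=0}^kw_j .
$$

By (2.1),

$$
w_k\sim(k+1)^{4\nu+2},\qquad W_k\sim(k+1)^{4\nu+3}. \tag{4.1}
$$

The first recursion says that $w_k/\alpha_k=w_k+w_{k-1}/\alpha_{k-1}$, so $\alpha_k=w_k/W_k$. The second then becomes $W_k\eta_k=W_{k-1}\eta_{k-1}+w_k\|v_k\|^2$. Hence we recover the representation used in [8],

$$
\eta_k=\bigl(g^\varepsilon,\rho_k(KK^*)g^\varepsilon\bigr),\qquad
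\rho_k=\frac1{W_k}\sum_{j=0}^kw_jq_j^2 . \tag{4.2}
$$

In particular $\rho_k(0)=1$, and $0<\rho_k\le1$ on $[0,1]$ by Lemma 2.1(a).

The following identity takes the place of the asymptotics of $\rho_k$.

**Lemma 4.2.** *Let $k\ge1$, and let $\lambda_1,\dots,\lambda_k$ be the zeros of $p_k$. If $p_k(\lambda)\neq0$, then*

$$
\frac{\rho_{k-1}(\lambda)}{p_k(\lambda)^2}=\frac{S(\lambda)}{S(0)},\qquad\text{where}\quad
S(\lambda)=\sum_{i=1}^k\frac{1-\lambda_i}{(\lambda-\lambda_i)^2}.
$$

*Proof.* Write $[p,q]=pq'-p'q$. From (3.2) and (3.3) we get

$$
[p_{j+1},q_j]=[p_j,q_j]+h_jq_j^2\quad(j\ge0),\qquad
[p_j,q_j]=b_j[p_j,q_{j-1}]\quad(j\ge1).
$$

Multiply by $M_j$ and sum over $j$. Since $M_jb_j=M_{j-1}$ and $[p_0,q_0]=0$, the sum telescopes:

$$
W_{k-1}\rho_{k-1}=M_{k-1}[p_k,q_{k-1}]=M_{k-1}\,p_k^2\,(q_{k-1}/p_k)'. \tag{4.3}
$$

By (3.4), the quotient $q_{k-1}/p_k$ is a constant multiple of

$$
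k+(1-\lambda)\sum_{i=1}^k\frac1{\lambda-\lambda_i}=\sum_{i=1}^k\frac{1-\lambda_i}{\lambda-\lambda_i}.
$$

Thus $\rho_{k-1}/p_k^2$ is a constant multiple of $S$, and setting $\lambda=0$ determines the constant. ∎

Formula (4.3) is a Christoffel–Darboux identity. The lemma is an instance of the classical expansion of a reciprocal Christoffel function in squares of Lagrange polynomials, cf. [5, Chap. I]. The interplay between such expansions and the spacing of zeros goes back at least to Erdős and Turán [4]. Similar sums over zeros occur in work on Turán's inequality, e.g., [12].

## 5. Order-Optimality of Algorithm 4.1

We need two inequalities. The first prevents the rule from stopping too late, and the second prevents it from stopping too early.

**Proposition 5.1.** *There is a constant $C$, depending on $\nu$ only, such that for $k\ge0$ and $0\le\lambda\le1$,*

$$
\bigl((k+1)^2\lambda\bigr)^{2\mu+1}\rho_k(\lambda)\le C,\qquad 0\le\mu\le\nu, \tag{5.1}
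$$

$$
p_k(\lambda)^2\le C(1+k^2\lambda)\,\rho_k(\lambda). \tag{5.2}
$$

*Proof.* Lemma 2.1(b) with $\gamma=2\nu+1$ and (4.1) give $\lambda^{2\nu+1}w_jq_j(\lambda)^2\le C$ for $j\ge1$, and the same is obvious for $j=0$. Summing over $j\le k$ and dividing by $W_k$ yields (5.1) for $\mu=\nu$. The other cases follow from $\rho_k\le1$ and $t^{2\mu+1}\le1+t^{2\nu+1}$ for $t\ge0$.

For (5.2) we may assume $k\ge1$ and $p_k(\lambda)\ne0$. By (4.2) and (4.1), $\rho_{k-1}\le(W_k/W_{k-1})\rho_k\le C\rho_k$. In view of Lemma 4.2 it therefore suffices to show that

$$
S(0)\le C(1+k^2\lambda)\,S(\lambda).
$$

All terms of $S$ are positive, and (3.5) gives

$$
\sum_{i=1}^k\lambda_i^{-1}=-p_k'(0)=u_k(0)\le2k^2 .
$$

If $k\sqrt\lambda<2\nu+\pi$, then $|\lambda-\lambda_i|\le(1+2k^2\lambda)\lambda_i\le C\lambda_i$ for every $i$. So $S(0)\le C^2S(\lambda)$, term by term.

If $k\sqrt\lambda\ge2\nu+\pi$, we keep only the term belonging to the zero from Lemma 2.1(c). This gives $S(\lambda)\ge k^2/(4\pi^2\lambda)$, and hence

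$$
S(0)\le\Bigl(\sum_{i=1}^k\lambda_i^{-1}\Bigr)^2\le4k^4\le16\pi^2k^2\lambda\,S(\lambda).\qquad∎
$$

We can now prove the theorem of Hanke and Engl. The stopping index is bounded as in [8]. For the error we split the spectrum, a standard device in regularization theory.

**Theorem 5.2.** *Let $\nu>0$, $\tau>1$, and $\|K\|\le1$. Assume that $g=Kx$ with $x=(K^*K)^\mu f$ and $0<\mu\le\nu$, and that $\|g^\varepsilon-g\|\le\varepsilon$ with $\varepsilon>0$. Then Algorithm 4.1 terminates, and*

$$
\|x-x_{k(\varepsilon)}^\varepsilon\|\le C\,\|f\|^{1/(2\mu+1)}\varepsilon^{2\mu/(2\mu+1)},
$$

*where $C$ depends on $\nu$ and $\tau$ only.*

*Proof.* If $f=0$, then $\eta_0\le\varepsilon^2$, so $k(\varepsilon)=0$ and the error vanishes. Otherwise put

$$
N=(\|f\|/\varepsilon)^{1/(2\mu+1)}.
$$

We have to bound the error by $CN\varepsilon$. Let $e_k=\|\rho_k(KK^*)^{1/2}g\|$. Then, by (4.2) and $\rho_k\le1$,

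$$
|\sqrt{\eta_k}-e_k|\le\varepsilon,\qquad
e_k^2=\bigl(f,(K^*K)^{2\mu+1}\rho_k(K^*K)f\bigr). \tag{5.3}
$$

From (5.1) we obtain, with $C_0$ depending on $\nu$ only,

$$
e_k\le C_0(k+1)^{-2\mu-1}\|f\|=C_0\Bigl(\frac N{k+1}\Bigr)^{2\mu+1}\varepsilon .
$$

Put $C_1=\max\{1,C_0/(\sqrt\tau-1)\}$. By (5.3), $\eta_k\le\tau\varepsilon^2$ whenever $k+1\ge C_1N$. The algorithm thus terminates, with

$$
k(\varepsilon)\le C_1N. \tag{5.4}
$$

Now let $k=k(\varepsilon)$, so that $e_k\le(\sqrt\tau+1)\varepsilon$ by (5.3). For $\lambda\le N^{-2}$ we use $|p_k|\le1$. For $\lambda>N^{-2}$, (5.2) and (5.4) give $p_k^2\le CN^2\lambda\rho_k$. Together,

$$
\lambda^{2\mu}p_k(\lambda)^2\le N^{-4\mu}+CN^2\lambda^{2\mu+1}\rho_k(\lambda),\qquad 0\le\lambda\le1 .
$$

Since $N^{-2\mu}\|f\|=N\varepsilon$, the spectral theorem yields

$$
\|p_k(K^*K)x\|^2\le N^{-4\mu}\|f\|^2+CN^2e_k^2\le\bigl(1+C(\sqrt\tau+1)^2\bigr)N^2\varepsilon^2 .
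$$

Inserting this and (5.4) into (3.6) completes the proof. ∎

Suppose that the index $k=0$ is excluded from the rule. Then (5.4) becomes $k(\varepsilon)\le\max\{1,C_1N\}$, so the proof is unchanged as long as $\varepsilon\le\|f\|$. Some such restriction is necessary for this variant: for $f=0$ it returns $h_0K^*g^\varepsilon$, which need not vanish.

The derivation of (5.4) also applies with $\mu=0$ and $f=x$. It shows that the algorithm terminates for every $g\in\mathscr R(K)$, which is [8, Proposition 5.1].

## 6. Comparison with the Original Proof

The Hilbert space part of the argument is short both here and in [8]. The simplification lies in the polynomial estimates behind it. The proof in [8] takes from the literature the uniform estimates

$$
\rho_k(\lambda)\sim(1+k^2\lambda)^{-2\nu-1},\qquad |p_k(\lambda)|\le C(k^2\lambda)^{-\nu}.
$$

It combines them into $|p_k|\le C\rho_k^{\nu/(2\nu+1)}$ and then applies the interpolation inequality.

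Of these estimates we need only the upper bound for $\rho_k$. It involves the parameter $\gamma=2\nu+1$, which exceeds $1$ for every $\nu>0$, so the energy in Lemma 2.1(b) is always increasing. The lower bound for $\rho_k$ and the decay of $p_k$ are both replaced by (5.2). No exponent in (5.2) depends on $\nu$, because the common decay of the two polynomials cancels in the quotient of Lemma 4.2.

The norms of the Jacobi polynomials are not needed either, since the weights $w_k$ are read off from the algorithm. Finally, the bound (3.5), usually obtained from Markov's inequality, follows here by summing the updates.
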